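# A Short Proof of Convergence and of the Rate Formula for Subband Adaptive Iterative Shrinkage/Thresholding

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the main results of Bayram and Selesnick on the subband adaptive iterative shrinkage/thresholding algorithm, for real coefficients in $\ell_2$. When the subband weights majorize the Gram operator, norm convergence follows from one inequality and dominated convergence. If the minimizer is also unique, the Cauchy–Schwarz inequality identifies the worst-case asymptotic rate as an extremal Rayleigh quotient on a finite-dimensional cone. This formula needs no nondegeneracy assumption. It reduces to the known spectral radius in the nondegenerate case, and it is monotone in the weights.**

***Index Terms*—Convergence rate, deconvolution, majorization-minimization, soft thresholding, subband adaptive.**

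## I. Introduction

Wavelet regularized restoration estimates an object from distorted, noisy data $y$ by minimizing

$$\Phi(c)=\|y-Ac\|^2+\lambda\|c\|_1,\qquad A=HT,\quad \lambda>0.$$

Here $H$ is the distortion and $T=[T_1\ \cdots\ T_J]$ is the synthesis operator of a frame with $J$ subbands. Both are bounded linear operators between real Hilbert spaces. The coefficients $c=(c_i)$ lie in $\ell_2$ over a finite or countable index set, and $\Phi=+\infty$ outside $\ell_1$.

The subband adaptive iterative shrinkage/thresholding algorithm (SISTA) assigns a weight $\alpha_j>0$ to subband $j$. For an index $i$ in that subband, put $a_i=\alpha_j$ and $\tau_i=\lambda/(2a_i)$. Let $\Lambda=\operatorname{diag}(a_i)$ and $\operatorname{soft}(t,\tau)=\operatorname{sgn}(t)\max\{|t|-\tau,0\}$.

*Algorithm 1 (SISTA):* From any $c^0\in\ell_2$, iterate $c^{k+1}=M(c^k)$, where

$$z(c)=c+\Lambda^{-1}A^*(y-Ac),\qquad M(c)_i=\operatorname{soft}(z(c)_i,\tau_i).$$

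Bayram and Selesnick [1] show how to choose the weights and how the choice affects the speed. To state their results, set

$$S_{j,n}=T_j^*H^*HT_n,\qquad B=I-\Lambda^{-1}A^*A.$$

Given a minimizer $c^*$, let $D$ be the coordinate projection onto its support. Call $c^*$ *nondegenerate* if $|z(c^*)_i|\ne\tau_i$ for every $i$ (cf. [1, (53)]). When the minimizer is unique, the *R-factor* is

$$\mathcal R=\sup_{c^0}\ \limsup_{k\to\infty}\|c^k-c^*\|^{1/k}.$$

The main result of [1] is spread over Proposition 3, the convergence statement of Section III, Corollary 1 and Proposition 8. We collect these in that order.

***Theorem 1:***

(i) *If $\alpha_j>\sum_n\|S_{j,n}\|$ for every $j$, then $\Lambda-A^*A\ge\epsilon I$ for some $\epsilon>0$.*

*For the remaining parts, assume only that*

$$\Lambda-A^*A\ge0. \tag{1}$$

(ii) *For every $c^0$, the values $\Phi(c^k)$ are nonincreasing and $c^k$ converges in norm to a minimizer of $\Phi$.*

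(iii) *If the minimizer is unique and nondegenerate, then $\mathcal R$ equals the spectral radius $\rho(DB)$.*

(iv) *For any fixed minimizer, increasing the weights preserves (1) and cannot decrease $\rho(DB)$.*

We prove all four parts directly. Under (1), the same argument gives the exact R-factor at a unique minimizer that is degenerate. A few more lines give linear convergence without uniqueness.

### A. Prior Work

Coefficient-dependent steps were suggested by Daubechies, Defrise and De Mol [7] and developed for Shannon wavelets by Vonesch and Unser [14]. Zhang and Kingsbury [16] later tightened the weights of [1].

For convergence in $\ell_2$, [1] refers to the proof in [7], which obtains weak convergence from Opial's theorem and then upgrades it through several lemmas. The shortest alternatives we know are the following two, both of which apply to SISTA after rescaling.

- Bredies and Lorenz [4] combine an $O(1/k)$ estimate for the objective, a Bregman distance bound off a finite set of coordinates, compactness and nonexpansiveness.
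- Garrigos, Rosasco and Villa [8] combine the weak convergence theorem for forward-backward splitting with a theorem on identification of a finite extended support.

We keep the plan of [4], which is to find one norm-convergent subsequence of a minimizing sequence. However, we need no objective rate, Bregman bound, support identification, nonexpansiveness or weak convergence theorem for this. Even the existence of a minimizer comes out of the proof. The two ingredients are known. Inequality (4) below is a weighted form of the standard proximal gradient inequality [2, Lemma 2.3]. The limit (5) is Scheffé's argument, or the simplest case of the Brezis–Lieb lemma [5]. This property of $\ell_1$ is also used in stability proofs for sparse regularization [9].

For the rate, [1] differentiates $M$, invokes a theorem on nonlinear iterations [12], and compares spectral radii of products involving inverse matrices. Nondegenerate spectral analyses also appear in [4] and [13]. Linear convergence with neither nondegeneracy nor uniqueness is proved in [3] and [8] through metric subregularity or error bounds. We use none of these tools. Our starting point is that thresholding eventually acts as a projection onto a cone, an observation due in finite dimensions to Hale, Yin and Zhang [10] (see also [11]). The error then follows an unnormalized cone-projected power iteration, a scheme familiar from constrained principal component analysis [15]. We are not aware of an earlier statement of the resulting exact R-factor in the degenerate case.

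### B. Outline

Section II proves part (ii). Section III proves part (i) and evaluates its bound for deconvolution. Section IV proves parts (iii) and (iv). Section V contains two extensions that are not needed for Theorem 1, and Section VI concludes.

## II. Convergence of SISTA

We use the inner product $\langle u,v\rangle_\alpha=\langle\Lambda u,v\rangle$, whose norm is equivalent to that of $\ell_2$. In this inner product $B$ is self-adjoint, with quadratic form

$$\Theta(v)=\langle Bv,v\rangle_\alpha=\|v\|_\alpha^2-\|Av\|^2.$$

Condition (1) says that $\Theta\ge0$.

### A. An Inequality for the Surrogate Functional

Fix $c\in\ell_2$, and write $z=z(c)$ and $p=M(c)$. Since $z\in\ell_2$ and $\min_i\tau_i>0$, the vector $p$ has finite support. Expanding the squares in the surrogate functional of [7] gives

$$\Phi(w)+\Theta(w-c)=\|w-z\|_\alpha^2+\lambda\|w\|_1+\text{const}, \tag{2}$$

where the constant does not depend on $w$. By the definition of soft thresholding, $z_i-p_i=\tau_is_i$ with $|s_i|\le1$ and $s_ip_i=|p_i|$. Hence

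$$a_i(w_i-z_i)^2+\lambda|w_i|=a_i(p_i-z_i)^2+\lambda|p_i|+a_i(w_i-p_i)^2+\lambda(|w_i|-s_iw_i).$$

The last term is nonnegative. Summing over $i$, and using (2) and $\Theta\le\|\cdot\|_\alpha^2$, we get

$$\Phi(p)+\Theta(p-c)+\|p-w\|_\alpha^2\le\Phi(w)+\|c-w\|_\alpha^2. \tag{3}$$

Under (1) we may drop $\Theta(p-c)$. Thus, for all $w\in\ell_2$,

$$\Phi(c^{k+1})+\|c^{k+1}-w\|_\alpha^2\le\Phi(w)+\|c^k-w\|_\alpha^2. \tag{4}$$

### B. Convergence in Norm

*Proof of Theorem 1(ii):* Taking $w=c^k$ in (4) shows that $\Phi(c^k)$ is nonincreasing. It is finite for $k\ge1$, so it has a finite limit $L\ge0$. Moreover, $L\le\Phi(w)$ for every $w$. Otherwise, by (4), the nonnegative quantity $\|c^k-w\|_\alpha^2$ would fall by at least $L-\Phi(w)>0$ at every step.

For $k\ge1$ we have $\|c^k\|\le\|c^k\|_1\le\Phi(c^1)/\lambda$. Some subsequence therefore converges weakly, and hence coordinatewise, to a vector $c^*$. By Fatou's lemma, $c^*\in\ell_1$. Since $\big||c_i^k|-|c_i^k-c_i^*|\big|\le|c_i^*|$, dominated convergence gives

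$$\|c^k\|_1-\|c^k-c^*\|_1\longrightarrow\|c^*\|_1 \tag{5}$$

along the subsequence. Weak convergence also gives $\liminf\|y-Ac^k\|\ge\|y-Ac^*\|$. Inserting both facts into $\Phi(c^k)\to L$, we obtain, along the subsequence,

$$0\le\lambda\limsup\|c^k-c^*\|_1\le L-\Phi(c^*)\le0.$$

So $\Phi(c^*)=L$, the vector $c^*$ is a minimizer, and the subsequence converges to it in norm. Finally, (4) with $w=c^*$ shows that $\|c^k-c^*\|_\alpha$ is nonincreasing. Hence the whole sequence converges. ∎

We also note that every minimizer $c^*$ is a fixed point of $M$: take $c^0=w=c^*$ and $k=0$ in (4).

## III. Selection of the Weights

### A. A General Linear Distortion

*Proof of Theorem 1(i):* This is the usual Schur test. Let $c_{(j)}$ denote subband $j$ of $c$. Since $S_{n,j}=S_{j,n}^*$,

$$\|Ac\|^2=\sum_{j,n}\langle S_{j,n}c_{(n)},c_{(j)}\rangle\le\sum_{j,n}\|S_{j,n}\|\frac{\|c_{(j)}\|^2+\|c_{(n)}\|^2}{2}=\sum_j\Big(\sum_n\|S_{j,n}\|\Big)\|c_{(j)}\|^2.$$

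The claim follows with $\epsilon=\min_j\big(\alpha_j-\sum_n\|S_{j,n}\|\big)$. ∎

### B. Deconvolution

For completeness, we recover the formula for $\|S_{j,n}\|$ in [1, Prop. 5], by essentially the Parseval computation used there. Suppose that $H$ is a convolution on $\ell_2(\mathbb Z)$ and that $T_j$ upsamples by $N_j$ and then filters by $F_j$. Assume that all frequency responses are bounded and that the $N_j$ are powers of one integer. Passing to the adjoint if necessary, we may take $N_n=mN_j$ with $m$ an integer.

Let $f$ be the filter with response $\overline{F_j}|H|^2F_n$, and put $f_0(t)=f(N_jt)$. Then

$$(S_{j,n}u)(t)=\sum_s f(N_jt-N_ns)u(s)=\sum_sf_0(t-ms)u(s).$$

The Fourier transform of this sequence is $\hat f_0(\omega)\hat u(m\omega)$. Substituting $\theta=m\omega$ in Parseval's identity and using periodicity gives

$$\|S_{j,n}u\|^2=\frac1{2\pi}\int_0^{2\pi}W(\theta)|\hat u(\theta)|^2\,d\theta,\qquad W(\theta)=\frac1m\sum_{l=0}^{m-1}\Big|\hat f_0\Big(\frac{\theta+2\pi l}{m}\Big)\Big|^2.$$

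Thus $S_{j,n}^*S_{j,n}$ is the Fourier multiplier $W$, and $\|S_{j,n}\|=(\operatorname{ess\,sup}W)^{1/2}$.

## IV. The Rate of Convergence

Assume (1), and fix a minimizer $c^*$. Put $g=A^*(y-Ac^*)$ and $z^*=z(c^*)=c^*+\Lambda^{-1}g$. Since $M(c^*)=c^*$, each index falls into exactly one of three cases. We attach a set $K_i\subset\mathbb R$ to each case.

| Position of $z_i^*$ | Equivalent condition | $K_i$ |
|---|---|---|
| $\lvert z_i^*\rvert>\tau_i$ | $c_i^*\ne0$ | $\mathbb R$ |
| $\lvert z_i^*\rvert=\tau_i$ | $c_i^*=0$ and $\lvert g_i\rvert=\lambda/2$ | $\{t:g_it\ge0\}$ |
| $\lvert z_i^*\rvert<\tau_i$ | $c_i^*=0$ and $\lvert g_i\rvert<\lambda/2$ | $\{0\}$ |

Because $z^*\in\ell_2$, all but finitely many indices are in the last row. So $K=\{v:v_i\in K_i\text{ for all }i\}$ is a closed, finite-dimensional cone. The middle column shows that it does not depend on the weights. It contains the subspace $V=\operatorname{range}D$, and $K=V$ exactly when $c^*$ is nondegenerate.

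Let $P_i(t)$ be the point of $K_i$ nearest to $t$, and set $P(u)_i=P_i(u_i)$. Checking each coordinate gives

$$\langle u,P(u)\rangle_\alpha=\|P(u)\|_\alpha^2,\qquad \langle u,v\rangle_\alpha\le\langle P(u),v\rangle_\alpha\quad(v\in K). \tag{6}$$

***Lemma 1:*** *For all sufficiently small $e\in\ell_2$, we have $M(c^*+e)=c^*+P(Be)$.*

*Proof:* Let $\eta_i>0$ be the distance from $z_i^*$ to $\{-\tau_i,\tau_i\}\setminus\{z_i^*\}$. In each of the three cases,

$$\operatorname{soft}(z_i^*+t,\tau_i)=c_i^*+P_i(t)\qquad\text{for }|t|\le\eta_i.$$

We have $\eta_i\ge\tau_i/2$ for all but finitely many $i$, so $\inf_i\eta_i>0$. The lemma follows because $z(c^*+e)=z^*+Be$ and $B$ is bounded. ∎

For a nonzero closed cone $C\subset K$, define

$$r(C)=\max_{v\in C\setminus\{0\}}\frac{\Theta(v)}{\|v\|_\alpha^2}=1-\min_{v\in C\setminus\{0\}}\frac{\|Av\|^2}{\sum_j\alpha_j\|v_{(j)}\|^2}, \tag{7}$$

and put $r(\{0\})=0$. The extrema are attained by compactness, and $0\le r(C)\le1$.

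Suppose that $e$ and $e'=P(Be)$ both lie in $C$. By (6) and the Cauchy–Schwarz inequality for the nonnegative form $\Theta$,

$$\|e'\|_\alpha^2=\langle Be,e'\rangle_\alpha\le\sqrt{\Theta(e)\Theta(e')}\le r(C)\|e\|_\alpha\|e'\|_\alpha.$$

Therefore

$$\|e'\|_\alpha\le r(C)\|e\|_\alpha. \tag{8}$$

***Proposition 1:*** *If (1) holds and the minimizer is unique, then $\mathcal R=r(K)<1$.*

*Proof:* Write $r=r(K)$ and $e^k=c^k-c^*$. By Theorem 1(ii), $e^k\to0$. For large $k$, Lemma 1 then gives $e^k\in K$ and $e^{k+1}=P(Be^k)$. So $\mathcal R\le r$ by (8). This settles the case $K=\{0\}$.

Otherwise, choose $v\in K$ with $\|v\|_\alpha=1$ and $\Theta(v)=r$, and let $v'=P(Bv)$. By (6) and (8),

$$r=\langle Bv,v\rangle_\alpha\le\langle v',v\rangle_\alpha\le\|v'\|_\alpha\le r.$$

Equality holds throughout, so $v'=rv$. Since $P$ is positively homogeneous and $r\le1$, Lemma 1 shows that for small $t>0$ the iterates from $c^0=c^*+tv$ are exactly

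$$c^k=c^*+tr^kv.$$

Hence $\mathcal R\ge r$. These iterates must converge to $c^*$, so $r<1$. ∎

*Proof of Theorem 1(iii) and (iv):* The operator $DB$ takes values in the finite-dimensional space $V$, so its nonzero spectrum is that of its restriction to $V$. This restriction is self-adjoint for $\langle\cdot,\cdot\rangle_\alpha$ and has quadratic form $\Theta\ge0$. Thus

$$\rho(DB)=r(V).$$

In the nondegenerate case $V=K$, and Proposition 1 gives (iii).

Increasing the weights adds a nonnegative operator to $\Lambda-A^*A$, so (1) persists. It also leaves $V$ unchanged and increases the last denominator in (7). This gives (iv). ∎

For the same reason, $r(K)$ is nondecreasing in the weights. So, under (1) and uniqueness, smaller weights never worsen the R-factor, even at a degenerate minimizer.

*Example:* In $\mathbb R^2$, take

$$A^*A=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad A^*y=\frac\lambda2\begin{pmatrix}1\\1\end{pmatrix},\qquad\Lambda=2I.$$

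The unique minimizer is $0$, and $K$ is the nonnegative quadrant. Proposition 1 gives $\mathcal R=1/2$, whereas $\rho(DB)=0$ and $\rho(B)=3/4$. In this degenerate case, neither $V$ nor the span of $K$ gives the correct rate.

## V. Two Extensions

### A. Several Minimizers

An overcomplete frame may produce several minimizers, a case left out of the rate analysis in [1]. Linear convergence is known there [8]. Under (1), it follows from (8) without an error bound.

***Proposition 2:*** *Assume (1), and let $c^*$ be the limit of a SISTA sequence. There is $r<1$ such that $\|c^{k+1}-c^*\|_\alpha\le r\|c^k-c^*\|_\alpha$ for all large $k$.*

*Proof:* Form $K$ at $c^*$, and define the closed cones

$$Z=K\cap\ker A,\qquad C=\{v\in K:\langle v,u\rangle_\alpha\le0\text{ for all }u\in Z\}.$$

A vector in $C\cap\ker A$ lies in $Z$, so its squared norm is nonpositive and it vanishes. Hence $r(C)<1$ by (7).

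Put $e^k=c^k-c^*$. By Lemma 1, there is $k_0$ such that $e^k\in K$ and $e^{k+1}=P(Be^k)$ for $k\ge k_0$. Every $u\in Z$ satisfies $Bu=u$, so (6) gives

$$\langle e^{k+1},u\rangle_\alpha\ge\langle Be^k,u\rangle_\alpha=\langle e^k,u\rangle_\alpha\qquad(k\ge k_0).$$

A nondecreasing sequence with limit zero is nonpositive. Thus $e^k\in C$ for all $k\ge k_0$, and (8) applies. ∎

### B. Halving the Weights

The experiments in [1] use half of the weights in Theorem 1(i), relying on the larger step range of [6] and [10]. The proof in Section II covers this range too.

***Proposition 3:*** *Theorem 1(ii) remains true if (1) is replaced by $2\Lambda-A^*A\ge\delta\Lambda$ for some $\delta>0$.*

*Proof:* Inequality (3) was derived without (1), and now $\Theta\ge(\delta-1)\|\cdot\|_\alpha^2$. Taking $w=c=c^k$ in (3) gives

$$\Phi(c^{k+1})+\delta\|c^{k+1}-c^k\|_\alpha^2\le\Phi(c^k).$$

So $\Phi(c^k)$ is nonincreasing, with a finite limit $L$. For $k\ge1$ it also follows that

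$$\Theta(c^{k+1}-c^k)\ge-\|c^{k+1}-c^k\|_\alpha^2\ge-\frac{\Phi(c^k)-\Phi(c^{k+1})}{\delta}.$$

With $d_k(w)=\|c^k-w\|_\alpha^2+(\Phi(c^k)-L)/\delta\ge0$, inequality (3) therefore yields

$$\Phi(c^{k+1})+d_{k+1}(w)\le\Phi(w)+d_k(w).$$

The second term of $d_k(w)$ tends to zero. The proof in Section II-B now applies with $d_k(w)$ in place of $\|c^k-w\|_\alpha^2$. ∎

Monotonicity of the rate does not extend to this range. For the scalar problem with $A=1$, $y>\lambda/2$ and weight $\alpha>1/2$, the R-factor is $|1-1/\alpha|$.

## VI. Conclusion

Under the majorization condition (1), the analysis of SISTA rests on two estimates. Inequality (4), together with dominated convergence in $\ell_1$, gives convergence in norm. Inequality (8) gives a linear rate, which is attained along a ray when the minimizer is unique. The spectral radius formula of [1] for a unique nondegenerate minimizer, and its monotonicity in the weights, can then be read from the quotient (7).
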